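# FORECAST HORIZONS FOR RANDOMLY PERTURBED MARKOV DECISION PROCESSES WITH BOUNDED RELATIVE VALUES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study undiscounted non-homogeneous Markov decision processes with bounded rewards, at most $M$ state–action pairs per stage, and relative values bounded by $D$. No ergodicity is assumed. The rewards are arbitrary numbers plus independent, identically distributed perturbations, however small, with a bounded density. We prove that forecast horizons exist with probability one. Almost surely the periodic forecast horizon optimal strategy is also unique, weakly ergodic, average overtaking optimal and 1-optimal. For smooth perturbations of size $\sigma$, the forecast horizon has an exponential tail on the scale $MD^2/\sigma^2$, and this scale is best possible.

---

A decision-maker facing an infinite sequence of different problems can forecast only finitely many of them. This suffices when there is a *forecast horizon*, a horizon beyond which the optimal first decision no longer changes. The central questions are when such a horizon exists and how long it is.

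The standard answers rest on two hypotheses. The first supplies a mechanism that makes the distant future lose its influence. Bean and Smith [1984] use discounting. Hopp, Bean and Smith [1987] show that weak ergodicity can replace it, provided that every potentially optimal transition matrix has a uniformly positive column. Discounting or ergodicity conditions also underlie the results of Hopp [1989] and Alden and Smith [1992]. More recently, Zhang, Nakahira and Qu [2025] obtain geometric error bounds by requiring the state distributions of the optimal strategy to overlap those of every other strategy. Such conditions exclude undiscounted problems in which the decision-maker is free to keep two trajectories apart, as is common in replacement and switching models.

The second hypothesis is uniqueness. Hopp, Bean and Smith call a limit point of finite horizon optima *periodic forecast horizon* (PFH) optimal, and they obtain a forecast horizon when all such limit points begin with the same policy. This condition involves the whole infinite future, and it can fail (Ryan and Bean [1989], Cheevaprawatdomrong et al. [2007]).

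Reachability is a much milder requirement than ergodicity, since it asks only that trajectories *can* be brought together. Conditions of this kind yield average optimality (Schochetman and Smith [1998], Wachs, Schochetman and Smith [2011]), but not forecast horizons. For example, suppose the first decision selects one of two states and every later switch costs 10. Let one state pay $1,-2,2,-2,\ldots$ and the other pay nothing. The first decision then alternates forever with the parity of the horizon. This is not a matter of ties: a perturbation of the rewards of total size less than one leaves it unchanged.

We show that such behavior is nevertheless exceptional. Take any process satisfying a reachability condition, with bounded rewards and boundedly many states and actions, and perturb every reward independently. Then both classical hypotheses become conclusions. With probability one the PFH optimal strategy is unique and its Markov chain is weakly ergodic, although no transition probability has been changed. The strategy is also optimal in the senses of Veinott [1966] and Blackwell [1962]. For smooth perturbations we determine the worst-case expected forecast horizon up to a logarithmic factor.

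The perturbation model is that of smoothed analysis (Spielman and Teng [2004]), which Loff and Skomra [2026] apply to stationary deterministic games. Ryan and Bean perturb costs to resolve degeneracy in discounted problems. The closest earlier result we know is that of Merlet [2010], who builds on Mairesse [1997] to prove that products of independent, identically distributed max-plus matrices generically lose memory. In our terms this concerns deterministic transitions and statistically stationary data, and it gives no polynomial bound. Bednarski, DeWitt and Quas [2025] prove a quantitative analogue for ordinary non-stationary matrix products with perturbed entries.

The intuition that fluctuations of order $\sqrt N$ overwhelm a bounded boundary effect is due to Imry and Ma [1975]. It was made rigorous for spin systems by Aizenman and Wehr [1990]. We also borrow the device of moving many independent variables slightly at a small cost in total variation (see Chatterjee [2019]). The new ingredient is the direction of the move. It is read off from the optimal strategy itself, and it obeys an exact monotonicity property, Lemma 2.

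Section 1 gives the model. Section 2 shows that optimization produces ergodicity, and Section 3 derives the main results. Section 4 weakens and then removes the bound on relative values. Examples showing sharpness are in the appendix.

## 1. Problem Formulation

### 1.1 Notation

There are $n$ states in each stage $k=0,1,\ldots$, each with a finite set of actions. Action $a$ in state $i$ of stage $k$ has a row vector of transition probabilities $p_k^i(a)$ and earns
$$r_k^i(a)+\xi_k^i(a).$$
The transition probabilities and the *nominal rewards* $r_k^i(a)$ are arbitrary fixed data. The *perturbations* $\xi_k^i(a)$ are independent with a common density $f$, and $\phi=\sup f<\infty$. They are drawn once and become part of the data given to the decision-maker. The symbols $\mathbb P$ and $\mathbb E$ refer only to this drawing. Let $\mathcal G_k$ be the $\sigma$-field generated by the perturbations in stages $k,k+1,\ldots$. There is no discounting.

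**Definition:** The density $f$ is *smooth with scale $\sigma$* if $\sqrt f$ is absolutely continuous on the real line and its Fisher information is
$$4\int\big((\sqrt f)'\big)^2=\sigma^{-2}<\infty .$$

In that case $\phi\le\frac12\int|f'|\le 1/(2\sigma)$. An example is the cosine density $w^{-1}\cos^2(\pi s/2w)$ on $[-w,w]$, which has $\sigma=w/\pi$.

A policy $x_k$ selects an action in each state of stage $k$. It has perturbed reward vector $R_k(x_k)$ and transition matrix $P_k(x_k)$. A strategy $x$ is any sequence of policies. Put
$$T_k^N(x)=P_k(x_k)\cdots P_{N-1}(x_{N-1}),\qquad U_N(x)=\sum_{k<N}T_0^k(x)R_k(x_k),$$
with $T_k^k=I$. Thus the problem with horizon $N$ consists of stages $0,\ldots,N-1$. If it ends with a salvage vector $g$, its values are
$$u_N(N,g)=g,\qquad u_k(N,g)=F_k(u_{k+1}(N,g)),\qquad F_k(v)=\max_{x_k}\{R_k(x_k)+P_k(x_k)v\},$$
where the maximum is componentwise. A finite horizon strategy is *optimal* if it attains all these maxima. We write $x(N,g)$ for the optimal strategy that breaks ties by a fixed ordering of the actions, and we put $V_k(N)=u_k(N,0)$.

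Let $e$ be the vector of ones and $\operatorname{sp}(v)=\max_iv^i-\min_iv^i$. If $x_k$ attains $F_k(v)$ and $x_k'$ attains $F_k(v')$, then
$$P_k(x_k)(v'-v)\le F_k(v')-F_k(v)\le P_k(x_k')(v'-v).\tag{1}$$
Hence $\operatorname{sp}(F_k(v')-F_k(v))\le\operatorname{sp}(v'-v)$, a fact we use throughout. Each component of $u_k(N,g)$ is a maximum of finitely many affine functions of $g$, one for each strategy. It follows that
$$\frac{d}{dt}u_k(N,g+th)=T_k^N(x(N,g+th))\,h\tag{2}$$
for all but finitely many $t$.

Finally, $\|\mu-\mu'\|$ denotes total variation distance, and the coefficient of ergodicity $\tau_1(T)$ is the largest such distance between two rows of $T$.

### 1.2 Assumptions

Sections 2 and 3 use the following assumptions.

(A1) Each stage has at most $M$ state–action pairs.

(A2) The perturbed rewards are almost surely bounded in absolute value by a constant $\bar R$.

(A3) There is a constant $D>0$ such that almost surely $\operatorname{sp}(V_k(N))\le D$ for all $k\le N$.

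Assumption (A3) bounds the relative values. It can be verified from the transition data.

**Definition:** The process is *$(t,\delta)$-reachable*, where $\delta>0$, if for every stage $k$, states $i,j$ and strategy $x$, there is a strategy $\bar x$ such that row $i$ of $T_k^{k+t}(\bar x)$ is within distance $1-\delta$ of row $j$ of $T_k^{k+t}(x)$.

**Lemma 1:** Under (A2), a $(t,\delta)$-reachable process satisfies (A3) with $D=2\bar Rt/\delta$.

**Proof:** If $N-k<t$, then $\operatorname{sp}(V_k(N))\le2\bar Rt$. Otherwise let $j$ maximize and $i$ minimize $V_k(N)$, and let $x$ be optimal. Following $\bar x$ from $i$ for $t$ stages gives
$$\operatorname{sp}(V_k(N))\le2\bar Rt+(1-\delta)\operatorname{sp}(V_{k+t}(N)).$$
The result follows by backward induction. ∎

The ergodicity condition of Hopp, Bean and Smith, imposed on all strategies, gives reachability with $t=1$ and $\bar x=x$. A deterministic process is also reachable if every state can be reached from every state in $t$ stages, even if it has strategies with $\tau_1(T_0^N)=1$ for all $N$.

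### 1.3 Forecast Horizons

**Definition:** A strategy $x^*$ is *PFH optimal* if there are optimal strategies for horizons $N_m\to\infty$ that, for each $k$, use policy $x_k^*$ in stage $k$ when $m$ is large.

**Definition:** The *forecast horizon* $H_k$ is the least $s\ge0$ such that one policy is the unique maximizer in stage $k$ for all horizons $N\ge k+1+s$ with zero salvage. The *robust forecast horizon* $\bar H_k$ is the least $s\ge0$ such that one policy is the unique maximizer in stage $k$ for horizon $k+1+s$ and all salvage vectors of span at most $D$.

Under (A3) we have $H_k\le\bar H_k$. The robust horizon can be recognized from finitely many data, and its policy is optimal for every continuation of those data that satisfies (A3).

## 2. Diminishing Influence through Optimization

### 2.1 A Shift of the Rewards

Fix a horizon $N$, a salvage vector $g$ and a vector $h\in[0,1]^n$. Write $u_k=u_k(N,g)$ and $x=x(N,g)$, and put
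$$d_k=T_k^N(x)h\in[0,1]^n .$$
By (2), $d_k$ is the sensitivity of the stage $k$ values to a change of salvage in the direction $h$. Our aim is to show that its components become equal.

Choose $\epsilon>0$ and a set $\Lambda$ of stages before $N$. Let $\epsilon_k=\epsilon$ for $k\in\Lambda$ and $\epsilon_k=0$ otherwise, and let $\bar\epsilon_k=\epsilon_k+\cdots+\epsilon_{N-1}$. Define shifted perturbations by
$$\xi_k'^{\,i}(a)=\xi_k^i(a)+\epsilon_k\,p_k^i(a)d_{k+1}.\tag{3}$$
Let $u_k'$, $x'$ and $d_k'$ be the corresponding quantities for the shifted problem, with the same $g$ and $h$.

**Lemma 2:** For every $\xi$ and every $k\le N$,
$$\bar\epsilon_kd_k\le u_k'-u_k\le\bar\epsilon_kd_k'\qquad\text{and}\qquad d_k\le d_k'.$$

**Proof:** Both statements hold at $k=N$. Suppose they hold at $k+1$, and put $y=u_{k+1}'-u_{k+1}+\epsilon_kd_{k+1}$. Then
$$\bar\epsilon_kd_{k+1}\le y\le\bar\epsilon_kd_{k+1}'.$$
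By (3), $u_k'=F_k(u_{k+1}+y)$, where $F_k$ is the unshifted operator, and $x_k'$ attains this maximum. Therefore (1) gives
$$\bar\epsilon_kd_k\le P_k(x_k)y\le u_k'-u_k\le P_k(x_k')y\le\bar\epsilon_kd_k'.$$
If $\bar\epsilon_k>0$ this implies $d_k\le d_k'$. If $\bar\epsilon_k=0$ the two problems coincide from stage $k$ on, and $d_k=d_k'$. ∎

The shift may change the optimal policy in many stages, but it moves every sensitivity in the same direction. We next show that it is hard to detect.

**Lemma 3:** Let $\nu$ be the number of state–action pairs in the stages of $\Lambda$, and let $\Delta$ be the total variation distance between the laws of $\xi$ and $\xi'$. Then
$$\Delta\le\sqrt{1-\beta(\epsilon)^{2\nu}},\qquad\text{where }\ \beta(\epsilon)=\inf_{0\le t\le\epsilon}\int\sqrt{f(s)f(s-t)}\,ds .$$
We have $\beta(\epsilon)\to1$ as $\epsilon\to0$. If $f$ is smooth with scale $\sigma$, then $\Delta\le\epsilon\sqrt\nu/(2\sigma)$. These bounds remain true if the perturbations outside $\Lambda$ are independent with other densities.

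**Proof:** The shift in stage $k$ depends only on the perturbations in later stages. Thus $\xi$ can be recovered from $\xi'$ by backward recursion, and the shift in stage $k$ is also a function of the later stages of $\xi'$.

Index the state–action pairs of all stages before $N$ by $m$. If $\xi$ has density $\rho(z)=\prod_m f_m(z_m)$, then $\xi'$ has density $\rho'(z)=\prod_mf_m(z_m-t_m(z))$. Here $t_m(z)\in[0,\epsilon]$ depends only on coordinates in stages later than that of $m$, and it vanishes outside $\Lambda$.

Integrating over the earliest stage first gives $\int\sqrt{\rho\rho'}\ge\beta(\epsilon)^\nu$. The Cauchy–Schwarz inequality gives $\Delta^2\le1-(\int\sqrt{\rho\rho'})^2$, which proves the first bound. Next,
$$1-\int\sqrt{f(s)f(s-t)}\,ds=\tfrac12\int\Big(\sqrt{f(s)}-\sqrt{f(s-t)}\Big)^2ds .$$
This tends to zero with $t$ because translation is continuous in $L^2$. In the smooth case it is at most $t^2/(8\sigma^2)$, so $\Delta^2\le2\nu(1-\beta(\epsilon))\le\nu\epsilon^2/(4\sigma^2)$. ∎

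### 2.2 Weak Ergodicity of Optimal Strategies

Over $\ell$ stages the shift moves the values by an amount of order $\epsilon\ell$, while it moves the law of the data by only $\epsilon\sqrt\ell$. Unequal sensitivities would therefore produce large relative values.

**Theorem 4:** Under (A1) and (A3) there are an integer $\ell$ and a number $\theta\in(0,1)$, depending only on $M$, $D$ and $f$, such that
$$\mathbb E\operatorname{sp}\big(T_k^N(x(N,g))\,h\big)\le\theta^{\lfloor(N-k)/\ell\rfloor}\operatorname{sp}(h)$$
for all $k\le N$, all $h$, and all $g$ with $\operatorname{sp}(g)\le D$. In particular:

(a) If $f$ is smooth with scale $\sigma$, one may take $\ell=\lceil144MD^2/\sigma^2\rceil$ and $\theta=15/16$.

(b) If $f$ is uniform on $[-w,w]$, one may take $\ell=\lceil4608M^2D^2/w^2\rceil$ and $\theta=31/32$.

**Proof:** We first treat a single block, $N=k+\ell$, and allow $\operatorname{sp}(g)\le2D$. Constant $h$ is trivial, so we may assume $\min_ih^i=0$ and $\max_ih^i=1$. By (A3), $\operatorname{sp}(u_k)\le3D$ almost surely. Apply (3), with $\Lambda$ inside the block and $\epsilon=12D/|\Lambda|$, and consider the set of perturbations
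$$B=\{\operatorname{sp}(u_k)\le3D,\ \operatorname{sp}(d_k)>3/4\}.$$

Suppose that both $\xi$ and $\xi'$ lie in $B$. Then there are states $i,j$ with $d_k^i>3/4$ and $d_k'^{\,j}<1/4$. Lemma 2 gives
$$6D<12D\,(d_k^i-d_k'^{\,j})\le(u_k'^{\,i}-u_k^i)-(u_k'^{\,j}-u_k^j)\le\operatorname{sp}(u_k')+\operatorname{sp}(u_k)\le6D,$$
a contradiction. Hence $\mathbb P(\xi\in B)+\mathbb P(\xi'\in B)\le1$, and so $\mathbb P(\xi\in B)\le(1+\Delta)/2$. Since $\operatorname{sp}(d_k)\le1$ always,
$$\mathbb E\operatorname{sp}(d_k)\le1-(1-\Delta)/8.\tag{4}$$

For general $f$, let $\Lambda$ be the whole block and take $\ell$ so large that $\beta(12D/\ell)>0$. Lemma 3, with $\nu\le M\ell$, then bounds (4) by a constant $\theta<1$. In case (a) it gives $\Delta\le6D\sqrt{M/\ell}/\sigma\le1/2$, so we may take $\theta=15/16$.

In case (b) put $\chi(s)=\min\{1,\,2M(w-|s|)^+/w\}$, and independently mark each perturbation $\xi_m$ with probability $\chi(\xi_m)^2$. The overall probability of a mark is some $p\ge1-1/(2M)$. Given the marks, the perturbations are independent. The marked ones have density $\chi^2/(2wp)$, whose Fisher information is $8M/(w^2p)\le16M/w^2$.

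Let $\Lambda$ consist of the stages of the block in which every perturbation is marked. Each stage qualifies independently with probability at least $1/2$, so $|\Lambda|\ge\ell/2$ with probability at least $1/2$. Given such marks, Lemma 3 yields $\Delta\le24MD/(w\sqrt{|\Lambda|})\le1/2$. Applying (4) conditionally gives $\mathbb E\operatorname{sp}(d_k)\le31/32$.

Now let $N$ be arbitrary and $\operatorname{sp}(g)\le D$. For $l\le N$ the vectors $u_l$ and $d_l$ are $\mathcal G_l$-measurable, and $\operatorname{sp}(u_l)\le2D$. The stages before $l$ are independent of $\mathcal G_l$. The single block estimate, with $u_l$ and $d_l$ in place of $g$ and $h$, therefore gives
$$\mathbb E[\operatorname{sp}(d_{l-\ell})\mid\mathcal G_l]\le\theta\operatorname{sp}(d_l).$$
Apply this for $l=N,N-\ell,\ldots$. Any stages left over cannot increase the span. ∎

**Corollary 5:** Assume (A1) and (A3). Let $g,g'$ be $\mathcal G_N$-measurable with spans at most $D$, and let $q=\lfloor(N-k)/\ell\rfloor$. Then
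$$\mathbb E\big[\operatorname{sp}(u_k(N,g')-u_k(N,g))\mid\mathcal G_N\big]\le\theta^q\operatorname{sp}(g'-g),\tag{5}$$
$$\mathbb E\big[\tau_1(T_k^N(x(N,g)))\mid\mathcal G_N\big]\le n\theta^q/2.\tag{6}$$

**Proof:** By independence we may treat $g$ and $g'$ as constants. For (5), integrate (2) over $0\le t\le1$ with $h=g'-g$ and apply Theorem 4 at each $t$. For (6), observe that $\tau_1(T)$ is at most half the sum of the spans of the columns of $T$. ∎

## 3. Existence and Length of Forecast Horizons

### 3.1 The Main Result

To pass from values to policies we use a standard isolation argument (see Beier and Vöcking [2006]). Let $\gamma_k(v)$ be the smallest margin, over the states of stage $k$, by which the best action in $F_k(v)$ exceeds the second best. A state with only one action has infinite margin.

**Lemma 6:** Under (A1), if $v$ and $t\ge0$ are $\mathcal G_{k+1}$-measurable, then
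$$\mathbb P(\gamma_k(v)\le t\mid\mathcal G_{k+1})\le M\phi t.$$
Moreover, if $\operatorname{sp}(v'-v)<\gamma_k(v)$, then $F_k(v)$ and $F_k(v')$ have the same unique maximizer.

**Proof:** Fix a state–action pair in stage $k$ and condition on all other perturbations. The action is best by a margin of at most $t$ only if its perturbation lies in a given interval of length $t$. Summing over the pairs proves the first claim. The second holds because replacing $v$ by $v'$ changes the difference between two action values by at most $\operatorname{sp}(v'-v)$. ∎

**Theorem 7:** Assume (A1) through (A3), and let $\ell,\theta$ be as in Theorem 4.

(a) With probability one, every $H_k$ and $\bar H_k$ is finite, and there is exactly one PFH optimal strategy $x^*$.

(b) For all $k$ and $s$,
$$\mathbb P(H_k>s)\le\frac{M\phi D\ell}{1-\theta}\,\theta^{\lfloor s/\ell\rfloor},\qquad\mathbb P(\bar H_k>s)\le3M\phi D\,\theta^{\lfloor s/\ell\rfloor/(n+1)}.$$

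(c) With probability one the chain formed by $x^*$ is weakly ergodic. Indeed, for each $k$, $\tau_1(T_k^N(x^*))\le\theta^{(N-k)/(2\ell)}$ for all large $N$.

**Proof:** Put
$$Z_k(N)=\sum_{N'\ge N}\operatorname{sp}\big(V_k(N'+1)-V_k(N')\big).$$
We have $V_k(N'+1)=u_k(N',V_{N'}(N'+1))$, and the salvage vector here is $\mathcal G_{N'}$-measurable with span at most $D$. Summing (5) gives
$$\mathbb EZ_k(N)\le\frac{D\ell}{1-\theta}\,\theta^{\lfloor(N-k)/\ell\rfloor}.\tag{7}$$

In particular these series converge almost surely. Hence $V_k(N)-V_k^1(N)e$ converges to a $\mathcal G_k$-measurable vector $v_k$. By Lemma 6, $\gamma_k(v_{k+1})>0$ almost surely. Let $x_k^*$ be the maximizer in $F_k(v_{k+1})$. By Lemma 6 again, $x_k^*$ is the unique maximizer in stage $k$ for all large horizons. Thus $H_k$ is finite, and $x^*$ is the only PFH optimal strategy.

Now let $N=k+1+s$ and $q=\lfloor s/\ell\rfloor$. If $H_k>s$, then $\gamma_k(V_{k+1}(N))\le Z_{k+1}(N)$. Lemma 6 and (7) give the first bound in (b). In the same way $\mathbb P(\bar H_k>s)\le M\phi\,\mathbb E\bar Z$, where
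$$\bar Z=\sup_{g\in[0,D]^n}\operatorname{sp}\big(u_{k+1}(N,g)-V_{k+1}(N)\big).$$
For any positive integer $L$, each such $g$ differs from one of $L^n$ grid points in $[0,D]^n$ by a vector of span at most $D/L$. Applying (5) at the grid points gives
$$\mathbb E\bar Z\le D/L+L^nD\theta^q.$$
With $L=\lfloor\theta^{-q/(n+1)}\rfloor$ this is at most $3D\theta^{q/(n+1)}$. This completes (a) and (b).

The operator $F_k$ is continuous and commutes with adding multiples of $e$. Hence there are scalars $\lambda_k$ with
$$F_k(v_{k+1})=v_k+\lambda_ke,\qquad\operatorname{sp}(v_k)\le D.\tag{8}$$
It follows that $x^*$ agrees with $x(N,v_N)$ before stage $N$. Part (c) now follows from (6), Markov's inequality and the Borel–Cantelli lemma. ∎

For smooth or uniform perturbations, summing the first bound in (b) gives
$$\mathbb EH_k=O\big(\ell\log(2M\ell)\big)$$
with an absolute constant. For smooth perturbations $\ell$ has order $1+MD^2/\sigma^2$. Theorem 12 in the appendix shows that this scale cannot be reduced.

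### 3.2 Other Optimality Criteria

A strategy $x^*$ is *average overtaking optimal* if
$$\liminf_{K\to\infty}\frac1K\sum_{N=1}^K\big(U_N(x^*)-U_N(x)\big)\ge0\quad\text{for all }x.$$
Let $U^\alpha(x)$ be the total reward discounted by $\alpha$. Then $x^*$ is *1-optimal* if $\sup_xU^\alpha(x)-U^\alpha(x^*)\to0$ as $\alpha\uparrow1$.

Hopp, Bean and Smith introduced PFH optimality in part because these two criteria offered no natural solution procedure for non-homogeneous problems. In our setting the three criteria select the same behavior.

**Theorem 8:** Under (A1) through (A3), the following holds with probability one. The PFH optimal strategy $x^*$ is average overtaking optimal and 1-optimal. Any strategy with either property agrees with $x^*$ at every stage and state that it reaches with positive probability.

**Proof:** Fix a strategy $x$ and an initial state $i$. Let $\mu_k$ and $\mu_k^*$ be the state distributions in stage $k$ under $x$ and $x^*$. Define
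$$c_k=\mu_k\big[F_k(v_{k+1})-R_k(x_k)-P_k(x_k)v_{k+1}\big]\ge0,\qquad C_N=\sum_{0\le k<N}c_k .$$
By (8) and telescoping,
$$U_N^i(x)=v_0^i+\sum_{k<N}\lambda_k-\mu_Nv_N-C_N.\tag{9}$$
The $c_k$ vanish for $x^*$, so
$$A_N:=U_N^i(x^*)-U_N^i(x)\ge C_N-D\|\mu_N-\mu_N^*\|.\tag{10}$$

Fix a positive integer $J$ and let $t=J^{-2}$. Let $I_k$ be the indicator of the event $\gamma_k(v_{k+1})\le t$. The states in which $x_k$ differs from $x_k^*$ have $\mu_k$-probability at most $I_k+c_k/t$. Replacing $x_k$ by $x_k^*$ in the last $J$ stages before $N$, one stage at a time, gives
$$\|\mu_N-\mu_N^*\|\le Y_N+\frac{C_N-C_{N-J}}t,\qquad Y_N=\tau_1(T_{N-J}^N(x^*))+\sum_{k=N-J}^{N-1}I_k.\tag{11}$$
For $N<J$ we put $Y_N=1$, so that the inequality still holds. Note that $Y_N$ does not depend on $x$.

For $N\ge J$ the variable $Y_N$ is $\mathcal G_{N-J}$-measurable and bounded by $J+1$. By (6) and Lemma 6,
$$\mathbb E[Y_N\mid\mathcal G_N]\le b_J:=n\theta^{\lfloor J/\ell\rfloor}/2+M\phi/J.$$
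Take the indices $J\le N\le K$ in one residue class modulo $J$, in decreasing order. Along them the variables $Y_N-\mathbb E[Y_N\mid\mathcal G_N]$ are bounded martingale differences. Azuma's inequality and the Borel–Cantelli lemma then give, almost surely for every $J$,
$$\limsup_{K\to\infty}\frac1K\sum_{N=1}^KY_N\le b_J.\tag{12}$$

If $C_N>D+1$, then $A_N\ge1$ by (10). The remaining $N$ form an initial segment, over which the terms $C_N-C_{N-J}$ sum to at most $J(D+1)$. Hence (10) and (11) give, for any probability weights $\omega_N$,
$$\sum_N\omega_NA_N\ge\sum_N\omega_N\min\{C_N,1\}-D\sum_N\omega_NY_N-\frac{DJ(D+1)}t\max_N\omega_N .$$

Take either $\omega_N=1/K$ for $1\le N\le K$, with $K\to\infty$, or $\omega_N=(1-\alpha)\alpha^{N-1}$ for $N\ge1$, with $\alpha\uparrow1$. In the second case the left side is component $i$ of $U^\alpha(x^*)-U^\alpha(x)$. The upper limit of the Abel means of a bounded sequence does not exceed that of its Cesàro means, so (12) applies to both families of weights. Since $b_J\to0$, we obtain
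$$\sum_N\omega_NA_N\ge\sum_N\omega_N\min\{C_N,1\}-o(1),$$
uniformly in $x$. This proves both optimality properties.

If $x$ departs from $x^*$ in a state it reaches with positive probability from $i$, then some $c_k>0$. The right side then has a positive lower limit, so $x$ has neither property. ∎

We also obtain a rolling horizon bound of the form proved by Zhang, Nakahira and Qu. Ours holds in expectation over the perturbations and does not need their ergodicity assumption.

**Corollary 9:** Assume (A1) through (A3). Let $x$ use in each stage $k$ the policy $x_k(k+1+s,0)$. Then for every $N$ and $i$,
$$\mathbb E\big[V_0^i(N)-U_N^i(x)\big]\le D+ND\theta^{\lfloor s/\ell\rfloor}.$$

**Proof:** Applying (9) to $x$ and to $x(N,0)$ bounds the difference by $D+C_N$. Also $c_k\le\operatorname{sp}(V_{k+1}(k+1+s)-v_{k+1})$, whose mean is at most $D\theta^{\lfloor s/\ell\rfloor}$ by (5) and (8). ∎

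## 4. Extensions and Conclusions

In some problems it becomes harder over time to move between states, and the relative values grow. Forecast horizons survive growth slower than that of a random walk.

**Theorem 10:** Assume (A1), and let $f$ be smooth or uniform. Suppose that almost surely $\operatorname{sp}(V_k(N))\le D_k$ for all $k\le N$, where the constants $D_k>0$ are nondecreasing and $D_k=o(\sqrt k)$. Then with probability one every $H_k$ is finite and the PFH optimal strategy is unique.

**Proof:** Write $z_k(N)=\operatorname{sp}(V_k(N+1)-V_k(N))$. Between stages $K$ and $2K$, the proof of (5) uses (A3) only for stages and horizons in that range. It therefore applies with $D=D_{2K}$, for which $\ell=o(K)$ and $\theta$ is an absolute constant. So for all large $K$ and all $N\ge2K$,
$$\mathbb Ez_K(N)\le\tfrac14\,\mathbb Ez_{2K}(N).$$
Fix such a $K$. If $2^jK\le N<2^{j+1}K$, iteration gives
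$$\mathbb Ez_K(N)\le4^{-j}D_N\le4K^2D_N/N^2,$$
which is summable in $N$. Since $z_k(N)\le z_K(N)$ for $k\le K$, all the series $Z_k$ converge almost surely. The argument following (7) completes the proof. ∎

Theorem 12 shows that this fails for $D_k$ of order $\sqrt{k\log\log k}$. A weaker form of diminishing influence, however, holds for smooth perturbations of every process.

**Theorem 11:** Let $f$ be smooth with scale $\sigma$, and drop (A1) through (A3). Let $M_0$ be the number of state–action pairs in stage 0, and let $\nu$ be the number in stages $1,\ldots,N$. For any fixed $g$ and $g'$,
$$\mathbb P\big(x_0(N+1,g)\ne x_0(N+1,g')\big)\le M_0^2\,\frac{\operatorname{sp}(g'-g)}\sigma\Big(\frac\nu{N^2}\Big)^{1/4}.$$

**Proof:** Put $G=\operatorname{sp}(g'-g)$. After adding a multiple of $e$ we may write $g'=g+Gh$ with $h\in[0,1]^n$. Fix two actions $a,b$ in a state $i$ of stage 0, and let $c=p_0^i(a)-p_0^i(b)$. For the salvage vector $g+th$ define
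$$y(t)=c\,u_1,\qquad z(t)=c\,d_1\in[-1,1].$$
We claim that for each $t$ and each bounded open interval $I$,
$$\mathbb E\big[z^2\,\mathbf 1\{y\in I\}\big]\le\kappa|I|,\qquad\kappa=\frac{\sqrt\nu}{\sigma N}.\tag{13}$$

Apply (3) with $\Lambda=\{1,\ldots,N\}$, and let $y',z'$ be the shifted values. Let $\psi$ be the continuous function that rises with slope one on $I$ from $-|I|/2$ to $|I|/2$ and is constant on either side. Then
$$\big|\mathbb E[\psi(y')z']-\mathbb E[\psi(y)z]\big|\le|I|\Delta.$$
By Lemma 2 each component of $d_1'-d_1$ is nonnegative, and its mean is at most $\Delta$. Hence $\mathbb E|z'-z|\le2\Delta$. Combining these bounds with Lemma 3,
$$\mathbb E\big[(\psi(y')-\psi(y))z\big]\le2|I|\Delta\le\epsilon N\kappa|I|.$$

Lemma 2 also gives $|y'-y|\le\epsilon N$. For almost every $\xi$ all maximizers are unique, so for small $\epsilon$ we have $d_1'=d_1$ and $y'=y+\epsilon Nz$. Divide by $\epsilon N$ and let $\epsilon\to0$. The integrand is bounded by one. Its limit is nonnegative, and it equals $z^2$ when $y\in I$. This proves (13).

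Let $\zeta$ be the perturbed reward of $b$ minus that of $a$. It is independent of $y(\cdot)$ and has a density $f_1\le\phi$. The choice can change between $a$ and $b$ only if $\zeta$ lies between $y(0)$ and $y(G)$. By (2), the probability of this is at most
$$\int_0^G\mathbb E\big[f_1(y)|z|\big]\,dt\le\int_0^G\big(\mathbb Ef_1(y)\big)^{1/2}\big(\mathbb E[f_1(y)z^2]\big)^{1/2}dt\le G\sqrt{\phi\kappa}.$$
The last step uses (13), which implies $\mathbb E[f_1(y)z^2]\le\kappa\int f_1=\kappa$. Sum over the pairs of actions and use $\phi\le1/(2\sigma)$. ∎

Under (A1) and (A2), lengthening the horizon by one stage amounts to adding an independent salvage vector of span at most $2\bar R$. For smooth $f$, the first policy therefore changes between horizons $N$ and $N+1$ with probability $O(N^{-1/4})$. By Kronecker's lemma, the number of changes up to horizon $N$ is almost surely $o(N^b)$ for every $b>3/4$. Periodic cycling of the first policy thus has probability zero even without reachability.

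Discounting and ergodic transition data were the two known general sources of diminishing influence. We have shown that optimization against irregular rewards is a third. When relative values are bounded it acts geometrically, and for smooth perturbations of size $\sigma\le D$ it is as effective as an interest rate of order $\sigma^2/(MD^2)$.

These results concern the perturbed problem and use the independence of the perturbations across stages. They make no assertion about a particular unperturbed problem. We do not know whether the factor $n+1$ for the robust horizon, or the second factor of $M$ for uniform perturbations, is necessary. The critical growth rate of the relative values also remains undetermined between $\sqrt k$ and $\sqrt{k\log\log k}$.

## APPENDIX

Throughout the appendix $f$ vanishes outside $[-1/8,1/8]$ and has standard deviation $s_f$. For the cosine densities, $s_f$ is a fixed multiple of $\sigma$.

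**Theorem 12:** (a) There are absolute constants $c>0$ and $W^*$ with the following property. For every even $n$ and every $W\ge W^*$, some process satisfying (A1) through (A3) with $M=2n$, $\bar R=2$ and $D=3W$ has
$$\mathbb P\big(H_0>q\lceil nW^2/s_f^2\rceil\big)\ge c^{q+1},\qquad q=1,2,\ldots.$$

(b) Some two-state process satisfying (A1) and (A2), with $\operatorname{sp}(V_k(N))\le D_k=O(\sqrt{k\log\log k})$, has $H_0=\infty$ with probability at least $1/2$.

**Proof:** Take numbers $W_k\ge8$ with $0\le W_{k+1}-W_k\le1/8$. Divide the states into two equal groups. Whenever the process moves to a group, it lands on a uniformly chosen state of that group.

In stage 0 each state has two actions of nominal reward zero, one leading to each group. In stage $k\ge1$ each state has two actions:

- *Stay* has nominal reward zero and leads to the same group.
- *Try* has nominal reward $-1$. It leads to the other group with probability $1/W_k$, and otherwise to the same group.

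Consider horizon $N+1$. Let $y_k$ be the mean of $V_k(N+1)$ over the first group minus its mean over the second. Let $\eta_k$ be the same difference for the perturbations of *stay* in stage $k$. The $\eta_k$ are independent, identically distributed and symmetric, with $|\eta_k|\le1/4$ and variance $4s_f^2/n$. Put $S_k=\eta_1+\cdots+\eta_k$.

*Try* is never used in the group with the larger continuation value. Comparing the two actions in the other group gives, for $1\le k\le N$,
$$y_k=y_{k+1}+\eta_k-\operatorname{sign}(y_{k+1})\,b_k,\qquad\Big(\frac{|y_{k+1}|}{W_k}-\frac54\Big)^+\le b_k\le\Big(\frac{|y_{k+1}|}{W_k}-\frac34\Big)^+ .$$

The function $y-(y/W_k-5/4)^+$ is increasing. So if $|y_{k+1}|\le2W_{k+1}\le2W_k+1/4$, then $|y_k|\le2W_k+1/4-3/4+1/4\le2W_k$. Since $y_{N+1}=0$, induction gives
$$\operatorname{sp}(V_k(N+1))\le|y_{k+1}|+1/4\le3W_k.$$

The upper bound on $b_k$ gives $y_k\ge\eta_k+\min\{y_{k+1},3W_k/4\}$. Hence
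$$y_1\ge\min\Big\{S_N,\ \min_{1\le k\le N}(S_k+3W_k/4)\Big\},$$
and there is a symmetric upper bound. Suppose $|S_k|\le W_k/2$ for all $k\le N$. If $S_N\ge1$, then $y_1\ge1$ and the optimal first policy selects the first group. If $S_N\le-1$, it selects the second.

For (a), let $W_k=W$ and $L=\lceil nW^2/s_f^2\rceil$. The increments of $S_k/W$ are at most $1/(4W)$. By the invariance principle, as $W\to\infty$ its path over $L$ steps converges to a Brownian motion of variance 4, uniformly in $n$ and $f$. Hence there is a $c>0$ such that, for large $W$ and any starting point in $[-W/4,W/4]$, the walk has probability at least $c$ of staying in $[-W/2,W/2]$ for $L$ steps and ending in $[W/8,W/4]$. The same holds for ending in $[-W/4,-W/8]$. With probability at least $c^{q+1}$, therefore, the first policies for horizons $qL+1$ and $(q+1)L+1$ differ.

For (b), let $n=2$ and $W_k=W+w_k$, where $w_k\ge0$ has increments in $[0,1/8]$ and $w_k\sim\sqrt{k\log\log k}$. The variance of $\eta_k$ is at most $1/32$, so the law of the iterated logarithm gives $\limsup|S_k|/w_k\le1/4$. For large $W$, then, $|S_k|\le W_k/2$ for all $k$ with probability at least $1/2$. Almost surely $S_N$ is infinitely often above $1$ and infinitely often below $-1$. On the intersection of these events the first policy changes infinitely often. ∎

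**Theorem 13:** The exponent $1/4$ in Theorem 11 cannot be increased. For every integer $K\ge4$ and $N=K^4$, there is a two-state process with $M_0=4$ and $\nu\le3N$, and there are salvage vectors with $\operatorname{sp}(g'-g)=1$, for which the first policies differ with probability at least $N^{-1/4}/16$. Its nominal rewards in stage 1 are as large as $\sqrt N$ in absolute value.

**Proof:** In stage 0 the decision-maker selects either state, with nominal reward zero. In stage 1 the actions are the integers $j\in[-K,K]$, the even ones in state 1 and the odd ones in state 2. Action $j$ has nominal reward $-j^2$ and leads to state 1 with probability $(1+j/K)/2$. Thereafter both states are absorbing, with one action of nominal reward zero.

For the salvage vector $(t,0)$ we have $u_2^1-u_2^2=S+t$, where $S$ has mean zero and variance at most $N/32$. Apart from its perturbation and a term independent of $j$, action $j$ is worth $-(j-m)^2$, where $m=(S+t)/(4K)$.

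If $m$ is within $1/8$ of an integer in $[-K,K]$, that integer leads all others by at least $3/4$. The perturbations in stages 0 and 1 change any comparison by at most $1/2$, so the parity of that integer determines the first policy.

By Chebyshev's inequality, $|S|\le4K(K-2)$ with probability at least $1/2$. On this event, as $t$ runs through $0,1,\ldots,8K$, the number $m$ comes within $1/8$ of two consecutive integers in $[-K,K]$. The first policy therefore changes at least once. Hence for some integer $t<8K$ it changes between $t$ and $t+1$ with probability at least $1/(16K)$. ∎
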